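# Gradient Descent Decreases the Sharpness of Gradient Flow Solutions Until a Second Eigenvalue Becomes Unstable

Claude

*Autonomous unpublished manuscript*

## Abstract

Kreisler et al. (2023) asked whether some quantity decreases monotonically while gradient descent (GD) oscillates at the edge of stability. In scalar networks they found one, the sharpness of the gradient flow solution (GFS), and they expected it to remain monotone under step size schedules. We study their question for arbitrary analytic losses near a manifold of minima, and find that the second Hessian eigenvalue $\lambda_2$ marks the transition. Under every schedule bounded below $2/\lambda_2$, and away from critical points of the sharpness, the GFS sharpness decreases at each step up to a correction of the order of the loss. This threshold is sharp. Beyond it, we characterize the paths along which a schedule can move GD at vanishing loss. We deduce that, near a generic minimizer of the Hessian trace, any continuous quantity that is monotone under all schedules is constant on the minima. For two-layer networks with quadratic activation the failure is global. For almost every dataset in a wide range of sizes and almost every initialization, each interpolating predictor is the limit of full-batch GD under some bounded schedule of positive step sizes.

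## 1 Introduction

Neural networks are commonly trained with a step size $\eta$ for which the sharpness, the top Hessian eigenvalue $\lambda_1$, reaches or exceeds $2/\eta$ (Cohen et al., 2021). In this edge of stability (EoS) regime the loss is no longer a Lyapunov function for

$$w_{t+1}=w_t-\eta_t\nabla\mathcal L(w_t).$$

Kreisler et al. (2023) proposed a replacement. Let $S_{\rm GF}(w)$ be the limit of gradient flow (GF) started at $w$, and call $\phi(w)=\lambda_1(S_{\rm GF}(w))$ the *GFS sharpness*. They proved that GD decreases $\phi$ on an invariant set of weights in linear networks of width one. They observed similar behavior in a squared regression model and in practical architectures, and left a theory for such models, and for general schedules, to future work.

Practical training changes the step size over time, and it often has several eigenvalues at the stability threshold (Cohen et al., 2025). We therefore ask:

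> *For a general network and a general schedule, when does GD have a monotone quantity, and what can GD do when it has none?*

**Why does this matter?** A monotone quantity restricts the solutions that training can select, so it expresses an implicit bias of the algorithm itself. If a schedule can move GD freely among the minima, then any preference among them comes from the schedule.

Our **main contributions** are:

1. We construct a quantity that decreases at every step near the minima, under any schedule bounded below $2/\lambda_2$. It equals $\phi+O(\mathcal L)$ (Theorem 3.3). The threshold cannot be raised, even for a constant step size in the squared regression model (Section 4.1).
2. We characterize the limiting motions of GD along the manifold of minima, where the nonzero Hessian eigenvalues are simple. They are exactly the solutions of an explicit control system (Theorem 3.4).
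3. We show that two unstable eigenvalues suffice to destroy all monotone quantities locally, in any number of parameters (Theorem 3.5).
4. For quadratic networks of finite width, we prove that the schedule alone can select any interpolant (Theorem 3.6).

## 2 Related Work

**Analysis near a manifold of minima.** Li et al. (2022), following Katzenberger (1991), study SGD through the map $S_{\rm GF}$. We use their formula for its second derivative. Their drift is set by a given noise covariance, whereas we have no noise and must produce the covariance from one scalar per step.

Drift toward lower sharpness has been derived for normalized GD (Arora et al., 2022) and for constant step sizes (Damian et al., 2023; MacDonald et al., 2025; MacDonald and Vidal, 2026; Gan, 2026). These analyses concern a single unstable eigenvalue. Theorem 3.3 rests on the same mechanism and turns it into a one-step inequality that is uniform over schedules. With several unstable eigenvalues, the central flow of Cohen et al. (2025) models the average trajectory for a given step size. It does not describe which trajectories a schedule can produce.

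**Analysis of specific models.** Liu et al. (2025) prove monotone upper and lower bounds on $\phi$ for a width-one network with two inputs. For quadratic networks, Li et al. (2018) show that small initialization and small steps favor low rank. Gronich and Vardi (2026) show that the margin bias of Adam depends on the schedule.

**The step size as a control.** Shaping the error by the polynomial $\prod_t(1-\eta_t\lambda)$ is a classical idea (Young, 1953). Mudrik et al. (2026) treat reaching a stationary point as a control problem. Josz and Ouyang (2025) study which minima GD can reach when the initialization may depend on the target. Here the initialization is fixed before the target is chosen.

## 3 Analysis of Step Size Schedules

### 3.1 Preliminaries

**Setting.** The loss $\mathcal L:\mathbb R^p\to[0,\infty)$ is real-analytic. The set $\mathcal M\subseteq\{\mathcal L=0\}$ is an embedded analytic submanifold of codimension $n$, and $H=\nabla^2\mathcal L(z)$ has rank $n$ at every $z\in\mathcal M$. This covers the squared loss on $n$ samples wherever the network's Jacobian has full rank.

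**Notation.** The nonzero eigenvalues of $H$ are $\lambda_1\ge\dots\ge\lambda_n$, with orthonormal eigenvectors $e_i$, and we set $\lambda_{n+1}=0$. The $e_i$ span the normal space $N_z$. We write $\Pi_z$ for the projection onto the tangent space and $\nabla_{\mathcal M}$ for the gradient along $\mathcal M$. Near $\mathcal M$ we write $w=z(w)+r(w)$, where $z(w)$ is the nearest point of $\mathcal M$. There $\mathcal L\asymp\|r\|^2$. A schedule has *cap* $\bar\eta$ if all its step sizes lie in $(0,\bar\eta]$.

We use the following standard facts (Falconer, 1983; Li et al., 2022). The set of weights whose GF converges to $\mathcal M$ is open, $S_{\rm GF}$ is $C^2$ on it, and $DS_{\rm GF}(z)=\Pi_z$ on $\mathcal M$. Since $S_{\rm GF}$ is invariant under GF, it is a submersion onto $\mathcal M$.

For a symmetric matrix $\Sigma$, define the *drift*

$$V_z(\Sigma)=-\sum_{i,j=1}^n\frac{e_i^\top\Sigma e_j}{2(\lambda_i+\lambda_j)}\;\Pi_z\nabla^3\mathcal L(z)[e_i,e_j].$$

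It does not depend on the choice of eigenbasis, and it is smooth in $z$. For a simple eigenvalue $\lambda_i$,

$$V_z(e_ie_i^\top)=-\frac{\nabla_{\mathcal M}\lambda_i}{4\lambda_i},\qquad\text{and always}\qquad V_z(H)=-\tfrac14\nabla_{\mathcal M}\operatorname{tr}H. \tag{1}$$

**Lemma 3.1.** Let $\Delta=-\eta\nabla\mathcal L(w)$. As $r(w)\to0$ and $\Delta\to0$, uniformly for $z=z(w)$ in a compact set,

$$S_{\rm GF}(w+\Delta)-S_{\rm GF}(w)=V_z(\Delta\Delta^\top)+o(\|\Delta\|^2).$$

*Proof.* Invariance under GF gives $DS_{\rm GF}(w)\nabla\mathcal L(w)=0$. Hence the increment is $\frac12D^2S_{\rm GF}(z)[\Delta,\Delta]+o(\|\Delta\|^2)$. The tangential part of $\Delta$ is $O(\|r\|\|\Delta\|)$ and can be dropped. Expanding the invariance identity to second order along $u\in N_z$ gives $2D^2S_{\rm GF}[u,Hu]=-\Pi_z\nabla^3\mathcal L[u,u]$. By polarization, $(\lambda_i+\lambda_j)D^2S_{\rm GF}[e_i,e_j]=-\Pi_z\nabla^3\mathcal L[e_i,e_j]$. ∎

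Given a cap $\bar\eta$, put $A=I-\bar\eta H$ and call an eigenvalue *unstable* if it exceeds $2/\bar\eta$. A point of $\mathcal M$ is *regular* if it has an unstable eigenvalue, all its unstable eigenvalues are simple, and no eigenvalue equals $2/\bar\eta$.

**Definition 3.2 (Admissible curve).** A Lipschitz curve $\gamma:[0,T]\to\mathcal M$ is *admissible* if

$$\dot\gamma(s)=V_{\gamma(s)}(\Sigma(s))\quad\text{for a.e. }s,$$

where $\Sigma(s)\succeq0$ is bounded, measurable and supported on $N_{\gamma(s)}$. It is *$\bar\eta$-admissible* if, in addition, all its points are regular and $A\Sigma A\succeq\Sigma$.

A run *follows a path within $\delta$* if the path can be cut into consecutive arcs, possibly single points, so that the $t$-th arc lies within $\delta$ of the $t$-th iterate.

### 3.2 Main Results

We begin with the positive result.

**Theorem 3.3.** Let $Z\subset\mathcal M$ be compact, with $\lambda_k>\lambda_{k+1}$ and $\bar\eta\lambda_{k+1}<2$ on $Z$. Let $F$ be a function on $\mathcal M$, smooth near $Z$, such that $\langle\nabla_{\mathcal M}F,V_z(uu^\top)\rangle<0$ for all $z\in Z$ and all nonzero $u\in\operatorname{span}(e_1,\dots,e_k)$. Then there are a neighborhood $O\subset\mathbb R^p$ of $Z$, constants $c,C>0$ and a continuous function $\psi$ with $0\le\psi-F\circ S_{\rm GF}\le C\mathcal L$, such that

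$$\psi\big(w-\eta\nabla\mathcal L(w)\big)\le\psi(w)-c\,\eta\,\mathcal L(w)\qquad\text{for all }w\in O,\ \eta\in(0,\bar\eta].$$

By (1), we may take $k=1$ and $F=\lambda_1$ whenever $\lambda_1$ is simple, $\nabla_{\mathcal M}\lambda_1\ne0$ and $\bar\eta<2/\lambda_2$. For every schedule with this cap, and as long as the iterates remain in $O$, we obtain

$$\phi(w_t)\le\phi(w_s)+C\mathcal L(w_s)-c\sum_{s\le\tau<t}\eta_\tau\mathcal L(w_\tau)\qquad(s\le t). \tag{2}$$

The next theorem describes what larger steps can do.

**Theorem 3.4.**

1. *Necessity.* Consider a sequence of finite GD runs with arbitrary positive step sizes and steps $\Delta_t$. Suppose that their maximal distance to a compact $Z\subset\mathcal M$ and their maximal step length tend to zero, while $\sum_t\|\Delta_t\|^2$ stays bounded. Parameterize the GFS paths by the cumulative sum of $\|\Delta_t\|^2$. Then a subsequence converges uniformly to an admissible curve.
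2. *Sufficiency.* For each $\bar\eta$ there is a null set $\mathcal N\subset\mathbb R^p$ with the following property. Let $\gamma$ be $\bar\eta$-admissible and let $\delta>0$. If $w_0\notin\mathcal N$ and $S_{\rm GF}(w_0)$ is sufficiently close to $\gamma(0)$, then under some finite schedule with cap $\bar\eta$, GD follows GF from $w_0$ to its limit and then follows $\gamma$, both within $\delta$.
3. Part 2 holds for every admissible curve along which $\lambda_1,\dots,\lambda_n$ are simple, with a single null set and a cap depending on $\gamma$ and $\delta$.

For example, by (1), full-batch GD can follow the gradient flow of any one eigenvalue. It can also follow the gradient flow of $\operatorname{tr}H$, which is the limiting dynamics of label noise SGD (Li et al., 2022). These flows can oppose one another, and this is what destroys monotonicity.

**Theorem 3.5.** Let $k\ge2$, and suppose that $\lambda_1>\dots>\lambda_k>\lambda_{k+1}$ and $\bar\eta>2/\lambda_k$ at $z_0\in\mathcal M$. Suppose that $z_0$ is a critical point on $\mathcal M$ of $g=\sum_{i\le k}c_i\lambda_i$, where all $c_i>0$. Let $B$ be the Hessian of $g$ on $\mathcal M$ at $z_0$, let $b=\nabla_{\mathcal M}\lambda_1(z_0)$, and assume that

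$$b,\ Bb,\ B^2b,\ \dots\ \text{ span the tangent space at }z_0. \tag{3}$$

Then any two points of $\mathcal M$ near $z_0$ are joined, in both directions, by curves that GD can follow with cap $\bar\eta$ in the sense of Theorem 3.4. Consequently, if a continuous function of the weights never increases under GD steps taken near $z_0$ with $\eta\le\bar\eta$, it is constant on a neighborhood of $z_0$ in $\mathcal M$.

Condition (3) holds if $B$ has distinct eigenvalues and $b$ is orthogonal to none of its eigenvectors. It places no bound on the number of parameters. Section 3.6 shows that, with at least two samples and a large enough cap, the hypotheses hold generically at a minimizer of the Hessian trace.

Our last theorem is global. Consider the two-layer network with quadratic activation

$$f_W(x)=\|W^\top x\|^2,\qquad W\in\mathbb R^{d\times m},\qquad\mathcal L(W)=\tfrac12\sum_{i=1}^n\big(f_W(x_i)-y_i\big)^2.$$

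The predictor is determined by $P=WW^\top$. The interpolants form the convex set

$$\mathcal P=\{P\succeq0:\ x_i^\top Px_i=y_i\text{ for all }i\}.$$

**Theorem 3.6.** Let $m\ge d$ and $2d+2\le n<d(d+1)/2$. For Lebesgue almost every dataset with $\mathcal P\neq\emptyset$, the set $\mathcal P$ has dimension $d(d+1)/2-n$, and $\mathcal M=\{\mathcal L=0\}$ is a compact manifold with $\lambda_*=\min_{\mathcal M}\lambda_n>0$. Fix any cap $\bar\eta>2/\lambda_*$. Then, for almost every initialization $W_0$:

1. For **every** $P^\star\in\mathcal P$ there is a schedule with cap $\bar\eta$ under which $W_tW_t^\top\to P^\star$.
2. There is a schedule with cap $\bar\eta$ under which $\mathcal L(W_t)\to0$ and every point of $\mathcal P$ is a limit point of $W_tW_t^\top$.

The theorem applies to Gaussian initialization at any scale, however small. In part 2, every continuous function of the predictor approaches both its minimum and its maximum over $\mathcal P$ infinitely often. Examples are the sharpness, the weight norm and the test error.

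### 3.3 Proof of Theorem 3.3

Split $r=r_\parallel+r_\perp$, where $r_\parallel$ is the component in $\operatorname{span}(e_1,\dots,e_k)$. By the spectral gap, this splitting is smooth. Let primes denote values after a step of size $\eta\le\bar\eta$.

The step is $\Delta=-\eta Hr+O(\eta\|r\|^2)$, and $Dz=\Pi_z+O(\|r\|)$ along it. Hence $z'=z+O(\eta\|r\|^2)$ and $r'=(I-\eta H)r+O(\eta\|r\|^2)$. Since $\bar\eta\lambda_{k+1}<2$, for some $c_1>0$ we have

$$\begin{aligned}
\|r_\parallel'\|^2-\|r_\parallel\|^2&=-2\eta\,r_\parallel^\top Hr_\parallel+\eta^2\|Hr_\parallel\|^2+O(\eta\|r\|^3),\\
\|r_\perp'\|^2-\|r_\perp\|^2&\le-c_1\eta\|r_\perp\|^2+O(\eta\|r\|^3).
\end{aligned}$$

By Lemma 3.1, the hypothesis on $F$ and Young's inequality for the cross term, there are $a,C_1>0$ such that

$$F(S_{\rm GF}(w'))-F(S_{\rm GF}(w))\le-a\eta^2\|Hr_\parallel\|^2+C_1\eta\|r_\perp\|^2+o(\eta\|r\|^2).$$

Set $\psi=F\circ S_{\rm GF}+a\|r_\parallel\|^2+\frac{C_1+1}{c_1}\|r_\perp\|^2$. The terms in $\eta^2\|Hr_\parallel\|^2$ cancel, leaving

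$$\psi(w')-\psi(w)\le-2a\eta\,r_\parallel^\top Hr_\parallel-\eta\|r_\perp\|^2+o(\eta\|r\|^2).$$

Since $\mathcal L\asymp\|r\|^2$, the theorem follows for a small enough neighborhood $O$. ∎

### 3.4 Toward the Proof of Theorem 3.4

By Lemma 3.1, steering the GFS amounts to prescribing the matrix $\sum_t\Delta_t\Delta_t^\top$. We first do this for the linearized dynamics.

Fix $\bar\eta$. At a regular point $z$, let $k$ be the number of unstable eigenvalues and $E_z=\operatorname{span}(e_1,\dots,e_k)$. The restriction of $A$ to $E_z$ has a contracting inverse. For $u\in E_z$ we can therefore define

$$\Sigma_z(u)=\bar\eta^2\sum_{j\ge1}HA^{-j}uu^\top A^{-j}H.$$

This is the sum of $\Delta\Delta^\top$ over an oscillation that grows from zero to $u$ under step size $\bar\eta$. The next lemma is proved in Appendix A.1.

**Lemma 3.7 (Blocks).** Let $Z$ be a compact set of regular points, $R\ge1$ and $\beta>0$. For every $z\in Z$ and $\mu\in[-R,R]^k$ there is a schedule with cap $\bar\eta$, whose length is bounded in terms of $Z,R,\beta$, with the following properties.

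1. The polynomial $q(\lambda)=\prod_t(1-\eta_t\lambda)$ satisfies $q(\lambda_i)=\mu_i$ for $i\le k$, and $|q(\lambda_i)|\le\beta$ for $k<i\le n$.
2. For $r\in N_z$, let $\Delta_t$ be the steps of $r_{t+1}=(I-\eta_tH)r_t$ started at $r$, and let $u=\sum_{i\le k}\mu_i\langle r,e_i\rangle e_i$. Then $\big\|\sum_t\Delta_t\Delta_t^\top-\Sigma_z(u)\big\|\le\beta\|r\|^2$.

A block has bounded length, so the true steps differ from the linearized ones by $O(\|r\|^2)$. After a block started at $w=z+r$, we thus have

$$z'=z+O(\|r\|^2),\qquad r'=q(H)r+O(\|r\|^2). \tag{4}$$

The main difficulty is that a block can control an unstable coordinate only if that coordinate is large compared with the error in (4). GF works against this, because it contracts the unstable coordinates fastest. We measure the smallest of them by

$$\underline r(w)=\min_{i\le k}|\langle r(w),e_i\rangle|.$$

**Definition 3.8 (Anchored point).** A point $w$ is *anchored at* a regular point $z$ *within $\rho$* if there is an infinite schedule with cap $\bar\eta$ whose iterates from $w$ stay within $\rho$ of $z$, converge to $z$, and along a subsequence satisfy $r\ne0$ and $\underline r/\|r\|\to1/\sqrt k$.

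Almost every initialization leads to an anchored point (proof in Appendix A.2).

**Lemma 3.9 (Anchoring).**

1. For each compact set $Z$ of regular points there are $\kappa,C>0$ such that every $w$ with $z(w)\in Z$ and $0<\|r\|^2\le\kappa\underline r$ is anchored within $C\|r\|$.
2. There is a null set $\mathcal N$ with the following property. Let $w_0\notin\mathcal N$, suppose that $S_{\rm GF}(w_0)$ is regular, and let $\delta>0$. Then finitely many small steps follow GF within $\delta$ and reach a point that is anchored within $\delta$, with its anchor within $\delta$ of $S_{\rm GF}(w_0)$.

### 3.5 Proof of Theorem 3.4

We prove sufficiency in a form that can be iterated.

**Lemma 3.10 (Tracking).** Let $\gamma$ be $\bar\eta$-admissible and $\delta>0$. Let $w$ be anchored at a point sufficiently close to $\gamma(0)$. Then there is a finite schedule with cap $\bar\eta$ that begins with part of the anchoring schedule, then follows $\gamma$ within $\delta$, and ends at a point anchored within $\delta$. The new anchor lies within $\delta$ of $\gamma(T)$.

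*Proof.* **Step 1: reduction to finitely many vector fields.** For $k<i\le n$, the condition $A\Sigma A\succeq\Sigma\succeq0$ and the bound $|1-\bar\eta\lambda_i|<1$ force $\Sigma e_i=0$. So $\Sigma$ is supported on $E_z$. There we write $A\Sigma A-\Sigma=\bar\eta^2HUH$ with $U\succeq0$. Telescoping gives

$$\Sigma=\bar\eta^2\sum_{j\ge1}HA^{-j}UA^{-j}H,$$

which equals $\Sigma_z(u)$ when $U=uu^\top$.

Cut $\gamma$ into finitely many arcs, each with a neighborhood carrying a smooth frame $e_1,\dots,e_k$. In these frames, $\gamma$ solves an ODE that is smooth in $z$ and linear in the bounded $k\times k$ control $U(s)$. By Gronwall's inequality, bounded weak-$*$ convergence of controls implies uniform convergence of solutions.

We now use the standard relaxation argument. Approximate $U$ by a piecewise constant control. Replace each value by rapid switching among multiples of its rank-one spectral components. Finally, perturb the resulting vectors so that none of their coordinates is zero.

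After rescaling time, $\gamma$ is arbitrarily close to a concatenation of finitely many integral curves of fields $z\mapsto V_z(\Sigma_z(u))$. Each $u$ is a unit vector with constant coordinates in the frame, and $|u_i|\ge2\theta$ for some common $\theta>0$. The approximation persists under small changes of the starting point.

**Step 2: one block is one Euler step.** Run the anchoring schedule until $\|r\|=\varepsilon$ is as small as needed and $\underline r\ge\theta\varepsilon$. This is possible because $2\theta\le1/\sqrt k$. Between blocks we maintain

$$\|r\|\le2\varepsilon,\qquad\underline r\ge\theta\varepsilon. \tag{5}$$

Given (5) and the current $u$, apply Lemma 3.7 at $z(w)$ with $\mu_i=\varepsilon u_i/\langle r,e_i\rangle$, $R=1/\theta$ and $\beta\le1/8$. By (4), the new offset is $\varepsilon u$, plus a vector orthogonal to $E_z$ of norm at most $2\beta\varepsilon$, plus $O(\varepsilon^2)$. Hence (5) holds again when $\varepsilon$ is small. By Lemmas 3.1 and 3.7, the block moves the GFS by

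$$\varepsilon^2\big[V_z(\Sigma_z(u))+O(\beta)+o(1)\big].$$

Here the constant in $O(\beta)$ does not depend on the block length, and $o(1)\to0$ as $\varepsilon\to0$ with $\beta$ fixed.

Since $z(w)-S_{\rm GF}(w)=O(\varepsilon^2)$, the GFS performs an Euler scheme with step $\varepsilon^2$ for the curves of Step 1. Choose $\beta$ small and then $\varepsilon$ small. The discrete Gronwall inequality makes the total error arbitrarily small, and it keeps the GFS in a compact set of regular points. Every iterate inside a block is within $O(\varepsilon)$ of the block's starting GFS, so the iterates also follow $\gamma$.

**Step 3: the endpoint.** By (5), the final point satisfies $0<\|r\|^2\le(4\varepsilon/\theta)\underline r$. By part 1 of Lemma 3.9, it is anchored within $O(\varepsilon)$. ∎

*Proof of Theorem 3.4.* For part 1, interpolate each GFS path linearly and extend it as a constant to a common interval. By Lemma 3.1, its derivative during step $t$ is $V_{z(w_t)}(\Delta_t\Delta_t^\top/\|\Delta_t\|^2)+o(1)$. The paths are thus uniformly Lipschitz, and the controls are bounded and positive semidefinite. Pass to a subsequence along which the paths converge uniformly and the controls converge weak-$*$. Since $V$ is continuous in $z$ and linear in $\Sigma$, the limit solves the ODE of Definition 3.2. Compressing the control to $N_\gamma$ does not change $V$.

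Part 2 follows from part 2 of Lemma 3.9 and Lemma 3.10.

For part 3, replace $\Sigma(s)$ by the compression of $\Sigma(s)+\epsilon I$ to the current normal space. For small $\epsilon$, the resulting curve is close to $\gamma$. For large $\bar\eta$, all $n$ eigenvalues are unstable along it, and the new control satisfies $A^{-1}\Sigma A^{-1}\preceq\epsilon I\preceq\Sigma$ on the normal space. So the new curve is $\bar\eta$-admissible. Apply part 2, taking the union of the null sets over integer caps. ∎

### 3.6 Proof of Theorem 3.5

Lower $\bar\eta$ if necessary, so that $z_0$ is regular with exactly $k$ unstable eigenvalues. Near $z_0$, consider the control system

$$\dot\gamma=-\nabla_{\mathcal M}g(\gamma)-v(s)\nabla_{\mathcal M}\lambda_1(\gamma),\qquad|v(s)|\le c_1.$$

By (1), it corresponds to $\Sigma=4\sum_{i\le k}c_i\lambda_ie_ie_i^\top+4v\lambda_1e_1e_1^\top$. This matrix is diagonal, nonnegative and supported on $E_z$, so the solutions are $\bar\eta$-admissible.

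The system has an equilibrium at $(z_0,v=0)$, with linearization $\dot\xi=-B\xi-vb$. Condition (3) is Kalman's rank condition for this linear system. We use the linear test for local controllability (Coron, 2007, Theorem 3.8): if the linearization at an equilibrium is controllable, then for every $\epsilon>0$, any two sufficiently nearby states are joined in time $\epsilon$ by a control with $|v|\le\epsilon$. These curves stay close to $z_0$, and Theorem 3.4 gives the first claim.

Now let $\psi$ be continuous and non-increasing as in the statement, and let $z,z'\in\mathcal M$ be near $z_0$. There are runs that start arbitrarily close to $z$, stay near $z_0$, and end arbitrarily close to $z'$. Hence $\psi(z')\le\psi(z)$. Exchanging $z$ and $z'$ gives equality. ∎

**The hypotheses are generic.** Let $\mathcal L=\frac12\|f-y\|^2$ with $n\ge2$, and let $z_0$ be a critical point of $\operatorname{tr}H$ on $\mathcal M$. Such a point exists whenever $\mathcal M$ is compact. The $\lambda_i$ are the eigenvalues of $K=Df\,Df^\top$.

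Multiplying the residual by $I+G(w)$, for a small quadratic matrix polynomial $G$, preserves $\mathcal M$ near $z_0$ and replaces $K$ by $\tilde K=(I+G)K(I+G)^\top$. Any small change of the 2-jet of $K$ at $z_0$ is obtained in this way, by matching $I+G=\tilde K^{1/2}K^{-1/2}$ to second order. We make three such changes:

1. A constant term makes the spectrum simple.
2. A quadratic multiple of $I$ gives $B$ distinct nonzero eigenvalues.
3. A traceless linear term makes $b$ non-orthogonal to every eigenvector of $B$. This step uses $n\ge2$.

The hypotheses then hold with $k=n$, $g=\operatorname{tr}H$ and any $\bar\eta>2/\lambda_n(z_0)$. Because the critical point is nondegenerate, they persist under all analytic perturbations of $f$ that are $C^3$-small near $z_0$.

### 3.7 Proof of Theorem 3.6

We may assume that any $d$ inputs are linearly independent and that the matrices $x_ix_i^\top$ are linearly independent. By Sard's theorem, we may also assume that $y$ is a regular value of $W\mapsto(f_W(x_i))_i$. The loss is coercive, so $\mathcal M$ is a compact manifold as in Section 3.1 and $\lambda_*>0$.

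For $P\succ0$ and a symmetric matrix $\Lambda$, define the $n\times n$ matrices

$$K_{ij}=(x_i^\top x_j)(x_i^\top Px_j),\qquad D(\Lambda)_{ij}=(x_i^\top x_j)(x_i^\top\Lambda Px_j).$$

The matrix $K$ is the Gram matrix of the $x_ix_i^\top W$, so it is positive definite. On $\mathcal M$, the $\lambda_i$ are the eigenvalues of $4K$. Call $P\succ0$ *good* if $K$ has simple spectrum and $KD(\Lambda)$ is antisymmetric only for $\Lambda=0$. This is an open condition. We need two lemmas, proved in Appendix B.

**Lemma 3.11.** If $W_0$ has rank $d$, then GF from $W_0$ converges to a point of $\mathcal M$ of rank $d$.

**Lemma 3.12.** For almost every dataset, the positive definite interpolants that are not good form a semialgebraic set of codimension at least two in $\mathcal P$.

Let $\mathcal A=\operatorname{span}\{x_ix_i^\top\}$. By Lemma 3.11, $\mathcal P$ contains a positive definite matrix. Its affine hull is therefore a translate of $\mathcal A^\perp$ within the symmetric matrices, which gives the stated dimension.

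Let $\mathcal P^\circ$ be the set of good interpolants. By Lemma 3.12, its intersection with any open ball centered in $\mathcal P$ is nonempty and connected. The map $W_0\mapsto S_{\rm GF}(W_0)S_{\rm GF}(W_0)^\top$ is a submersion on full-rank matrices, so its value lies in $\mathcal P^\circ$ for almost every $W_0$.

**Step 1: the drift spans all directions of $\mathcal P$.** Let $WW^\top\in\mathcal P^\circ$. We claim that the linear map

$$\Sigma\mapsto V_W(\Sigma)W^\top+WV_W(\Sigma)^\top, \tag{6}$$

defined on all symmetric $\Sigma$ supported on $N_W$, is onto $\mathcal A^\perp$.

Suppose instead that some nonzero $\Lambda_0\in\mathcal A^\perp$ satisfies $\langle\Lambda_0W,V_W(\Sigma)\rangle=0$ for all $\Sigma$. Since $N_W=\{YW:Y\in\mathcal A\}$, the tangential part of $\Lambda_0W$ is $\xi=\Lambda W$ for some $\Lambda\in\Lambda_0+\mathcal A$. In particular $\Lambda\ne0$. By the definition of $V$, we have $\nabla^3\mathcal L[u,u,\xi]=0$ for every $u\in N_W$.

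Write $u=\sum_jt_jx_jx_j^\top W$ and $f_i=f_W(x_i)$. The residuals vanish and $\xi$ is tangent, so

$$0=\nabla^3\mathcal L[u,u,\xi]=2\sum_i\langle\nabla f_i,u\rangle\,\nabla^2f_i[u,\xi]=8\,t^\top KD(\Lambda)\,t\qquad\text{for all }t\in\mathbb R^n.$$

Thus $KD(\Lambda)$ is antisymmetric, which contradicts goodness.

**Step 2: every smooth path in $\mathcal P^\circ$ has an $\bar\eta$-admissible lift.** Let $P(s)$, $s\in[0,1]$, be such a path. Let $\Sigma_0(W,s)$ be the minimum-norm preimage of $\dot P(s)$ under (6). Solve $\dot W=V_W(\Sigma_0(W,s))$ from any $W$ with $WW^\top=P(0)$. Then $WW^\top=P(s)$ throughout, and by compactness the solution exists on $[0,1]$.

The control $\Sigma_0$ need not be positive semidefinite. However,

$$\operatorname{tr}H=4\operatorname{tr}K=4\sum_i\|x_i\|^2y_i$$

is constant on $\mathcal M$, so $V_W(H)=0$ by (1). The control $\Sigma_0+cH$ therefore generates the same curve. Since $\bar\eta>2/\lambda_*$, both $H$ and $AHA-H$ are positive definite on $N_W$. For large $c$, this control satisfies Definition 3.2.

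**Step 3: concatenation.** By Lemma 3.9, from almost every $W_0$ we reach a point whose anchor has its predictor in $\mathcal P^\circ$. Let $B_j$ be open balls centered at $P^\star$ with radii decreasing to zero, and with $\mathcal P\subset B_0$.

Suppose that the current anchor has its predictor in $\mathcal P^\circ\cap B_j$. Join that predictor to a point of $\mathcal P^\circ\cap B_{j+1}$ by a smooth path in $\mathcal P^\circ\cap B_j$. Lift the path from the anchor by Step 2, and apply Lemma 3.10. Choose the tolerance below $2^{-j}$, and small enough that the new anchor has its predictor in $\mathcal P^\circ\cap B_{j+1}$.

During stage $j\ge1$, all predictors lie within $O(2^{-j})$ of $B_j$. The concatenated schedule therefore gives $W_tW_t^\top\to P^\star$, which proves part 1.

For part 2, use the same construction with paths in $\mathcal P^\circ$ that visit a dense sequence of points, again with tolerances tending to zero. ∎

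## 4 Examples

### 4.1 Squared Regression Model

The threshold $2/\lambda_2$ in (2) is sharp even when the step size is constant.

**Proposition 4.1.** Suppose that at $z\in\mathcal M$ the eigenvalues $\lambda_1,\lambda_2$ are simple and $\langle\nabla_{\mathcal M}\lambda_1,\nabla_{\mathcal M}\lambda_2\rangle<0$. Let $\eta>2/\lambda_2(z)$, and let $O$ be a neighborhood of $z$. Then there is $c>0$ such that, from open sets of initializations with arbitrarily small loss, GD with constant step size $\eta$ raises $\phi$ by at least $c$ without leaving $O$.

*Proof.* The fixed point $z$ has a local strong unstable manifold. It is tangent to the span of the eigenvectors with $\eta\lambda_i>2$, and the GD map has a contracting inverse on it. Take $w=z+\varepsilon e_2+o(\varepsilon)$ on this manifold and put $a=1-\eta\lambda_2$.

For each fixed $j$, the $j$-th backward iterate of $w$ is $z+\varepsilon a^{-j}e_2+o(\varepsilon)$. Its distance to $z$ is at most $C\varepsilon\vartheta^j$ for all $j$, with $\vartheta<1$. Summing Lemma 3.1 along the backward orbit and using (1) gives

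$$\phi(w)-\lambda_1(z)=-\frac{\varepsilon^2\eta^2\lambda_2}{4(a^2-1)}\langle\nabla_{\mathcal M}\lambda_1,\nabla_{\mathcal M}\lambda_2\rangle+o(\varepsilon^2).$$

This is positive for small $\varepsilon$. Fix such an $\varepsilon$, start GD near a remote backward iterate of $w$, and use continuity. ∎

This situation occurs in the model $f(x)=\langle u_+^2-u_-^2,x\rangle$ studied by Kreisler et al. (2023). Take $\mathcal L=\frac12\sum_i(f_i-y_i)^2$, $0<s^2<3$, and

$$x_1=(2,1,1),\quad x_2=s(0,1,-1),\quad y=(32,0),\quad u_+=(3,3,3),\quad u_-=(1,1,1).$$

The Gram matrix of $\nabla f_1,\nabla f_2$ is $K=\operatorname{diag}(240,80s^2)$, so $\nabla_{\mathcal M}\lambda_i=\Pi_z\nabla K_{ii}$. Here $\nabla K_{ii}=8(x_i^2u_+,\,x_i^2u_-)$, with entrywise products. Both vectors are orthogonal to $\nabla f_2$. Their inner products with $\nabla f_1$ are $1280$ and $256s^2$, and their inner product with each other is $1280s^2$. Hence

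$$\langle\nabla_{\mathcal M}\lambda_1,\nabla_{\mathcal M}\lambda_2\rangle=1280s^2-\frac{1280\cdot256s^2}{240}=-\frac{256}{3}s^2<0.$$

Taking $s^2$ close to $3$ allows both eigenvalues to lie just above $2/\eta$.

### 4.2 Linear Networks of Width Two

Let $\mathcal L=\frac12\|W_2W_1-I\|_F^2$ with $2\times2$ layers. Consider the minimum $W_2=W_1^{-1}=\operatorname{diag}(\alpha^{1/2},\beta^{-1/2})$, where $0<\alpha<\beta<1$. Its nonzero Hessian eigenvalues are

$$\alpha+\beta\;<\;\beta+\beta^{-1}\;<\;\alpha+\alpha^{-1}\;<\;\alpha^{-1}+\beta^{-1}.$$

Conjugating both layers by $\operatorname{diag}(1,-1)$ is an isometric symmetry of the loss. The gradient flow of $\lambda_4=\alpha+\beta$ on $\mathcal M$ therefore stays diagonal.

Along this flow, $\alpha$ and $\beta$ solve the same equation $\dot\alpha=-4\alpha^3/(1+\alpha^2)$. They keep their order and tend to zero, so the spectrum stays simple and $\lambda_1\to\infty$. By Theorem 3.4, for any given bound and almost every sufficiently nearby initialization, some schedule raises $\phi$ above that bound while keeping the loss as small as we like. The monotonicity found at width one thus fails by an unbounded amount at width two.

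## 5 Discussion

Near the minima, each oscillating eigendirection pushes the GFS down the gradient of its own eigenvalue. With one unstable direction there is only one such force, and the GFS sharpness decreases. With two or more, the forces can oppose each other, and the schedule determines their relative strength. In quadratic networks this is enough to reach every interpolant.

The results have several limitations. All motion after the initial GF phase takes place near the minima, so we do not address progressive sharpening at large loss. The schedules depend on the initialization and the target, and we do not bound their length. For a fixed cap, the condition $A\Sigma A\succeq\Sigma$ is sufficient, but we do not claim that it is necessary. Finally, condition (3) is generic among least-squares problems, but the symmetries of a particular architecture may violate it. Determining the reachable minima of deep architectures, and of monotone schedules, remains open.

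## References

- S. Arora, Z. Li, A. Panigrahi. Understanding gradient descent on the edge of stability in deep learning. ICML, 2022.
- J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
- J. Cohen, S. Kaur, Y. Li, J. Z. Kolter, A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. ICLR, 2021.
- J. Cohen, A. Damian, A. Talwalkar, J. Z. Kolter, J. D. Lee. Understanding optimization in deep learning with central flows. ICLR, 2025.
- J.-M. Coron. *Control and Nonlinearity*. AMS, 2007.
- A. Damian, E. Nichani, J. D. Lee. Self-stabilization: the implicit bias of gradient descent at the edge of stability. ICLR, 2023.
- K. J. Falconer. Differentiation of the limit mapping in a dynamical system. *J. London Math. Soc.*, 1983.
- E. Gan. A bifurcation theory framework for gradient descent on the edge of stability. arXiv:2606.15551, 2026.
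- E. Gronich, G. Vardi. Watch your step: Adam's margin maximization bias depends on the learning rate schedule. arXiv:2611.01929, 2026.
- C. Josz, W. Ouyang. Reachability of gradient descent. arXiv:2509.12165, 2025.
- G. S. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Ann. Probab.*, 1991.
- I. Kreisler, M. Shpigel Nacson, D. Soudry, Y. Carmon. Gradient descent monotonically decreases the sharpness of gradient flow solutions in scalar networks and beyond. ICML, 2023.
- Y. Li, T. Ma, H. Zhang. Algorithmic regularization in over-parameterized matrix sensing and neural networks with quadratic activations. COLT, 2018.
- Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? A mathematical framework. ICLR, 2022.
- L. Liu, Z. Zhang, S. Du, T. Zhao. A minimalist example of edge-of-stability and progressive sharpening. arXiv:2503.02809, 2025.
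- L. E. MacDonald, H. Min, L. Palma, S. Tarmoun, Z. Xu, R. Vidal. Convergence rates for gradient descent on the edge of stability in overparametrised least squares. arXiv:2510.17506, 2025.
- L. E. MacDonald, R. Vidal. Dynamics of gradient descent with large step size near a manifold of flat minima. arXiv:2607.08380, 2026.
- L. Mudrik, I. Kaminer, P. P. Khargonekar. First-order optimization as minimum-time control. arXiv:2608.13915, 2026.
- D. Young. On Richardson's method for solving linear systems with positive definite matrices. *J. Math. and Physics*, 1953.

## Appendix A. Proofs of Lemmas 3.7 and 3.9

### A.1 Proof of Lemma 3.7

Let $\epsilon\le\beta$ be small, and normalize $\|r\|=1$. The schedule has three phases. Constants $C$ depend only on $Z$ and $\bar\eta$.

**Relax.** Take $N$ steps of size $h$, where $h\max_Z\lambda_1\le\min(\epsilon,1/2)$. Choose $N$ so that $\rho_i=(1-h\lambda_i)^N\le\epsilon$ for all $i\le n$ on $Z$. The $\rho_i$ are bounded below by a positive constant depending on $\epsilon$. In this phase,

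$$\sum_t\|\Delta_t\|^2\le\max_i\frac{h\lambda_i}{2-h\lambda_i}\le\epsilon.$$

**Aim.** The map

$$(\eta_1,\dots,\eta_k)\mapsto\Big(\prod_{j\le k}(1-\eta_j\lambda_i)\Big)_{i\le k}$$

vanishes at $\eta_j=1/\lambda_j<\bar\eta/2$. Its Jacobian there is diagonal and invertible, because the unstable eigenvalues are distinct. Its image on $(0,\bar\eta]^k$ thus contains a ball around zero, whose radius is uniform on $Z$.

Put $a_i=1-\bar\eta\lambda_i$, so that $|a_i|>1$ for $i\le k$. For all large $J$, uniformly in $z$ and $\mu$, we can choose $k$ steps whose multipliers are $\mu_i/(\rho_ia_i^J)$. These steps start from an offset of norm at most $\epsilon$, so they contribute at most $C\epsilon^2$ to $\sum_t\|\Delta_t\|^2$.

**Amplify.** Take $J$ steps of size $\bar\eta$. Now $q(\lambda_i)=\mu_i$ for $i\le k$. No step expands a coordinate with $i>k$, so $|q(\lambda_i)|\le\epsilon$ for those $i$. This proves part 1.

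In this last phase, the $E_z$-components of the steps are exactly $-\bar\eta HA^{-j}u$ for $j=J,\dots,1$. Their squared norms sum to at most $CR^2$. The other components decay geometrically, and their squared norms sum to at most $C\epsilon^2$. By Cauchy–Schwarz, the cross terms contribute at most $CR\epsilon$. The terms of $\Sigma_z(u)$ with $j>J$ tend to zero uniformly as $J\to\infty$. Choosing $\epsilon$ small and then $J$ large proves part 2. ∎

### A.2 Proof of Lemma 3.9

**Part 1.** Work in a compact neighborhood of $Z$ consisting of regular points. Repeatedly apply Lemma 3.7 with $\beta=1/8$ and $\mu_i=\underline r/(2\langle r,e_i\rangle)$. Let $r_\perp$ be the component of $r$ orthogonal to $E_z$, and put $\sigma=\|r\|^2/\underline r$. Note that $\|r\|\le\sigma$.

By (4), after a block each unstable coordinate has modulus $\underline r\,(\frac12+O(\sigma))$, and

$$\|r'\|\le\tfrac12\|r\|+O(\|r\|^2),\qquad\|r'_\perp\|\le\tfrac18\|r_\perp\|+O(\|r\|^2).$$

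If $\sigma\le\kappa$ with $\kappa$ small, it follows that

$$\|r'\|\le0.6\|r\|,\qquad\underline r'\ge0.4\,\underline r,\qquad\sigma'\le0.9\,\sigma,\qquad\frac{\|r_\perp'\|}{\underline r'}\le\frac5{16}\frac{\|r_\perp\|}{\underline r}+O(\sigma).$$

The procedure can therefore be repeated forever, and the total displacement is $O(\|r\|)$. The ratios between the moduli of the unstable coordinates tend to one, and $\|r_\perp\|/\underline r\to0$. Hence $\underline r/\|r\|\to1/\sqrt k$.

**Part 2.** We adapt Koenigs' linearization argument. Fix a regular point $z_0$. Let $\Psi$ be the GD map of the block given by Lemma 3.7 at $z_0$, with all $\mu_i=1/2$ and $\beta=1/8$.

Use analytic coordinates $(\zeta,\nu)$ near $z_0$. Here $\zeta$ parameterizes $\mathcal M$, and $\nu$ represents $r$ in an orthonormal frame beginning with $e_1,\dots,e_k$. By (4),

$$\Psi(\zeta,\nu)=\big(\zeta+O(\|\nu\|^2),\ q(H_\zeta)\nu+O(\|\nu\|^2)\big).$$

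For $i\le k$, the $i$-th coordinate of $q(H_\zeta)\nu$ is $\mu_i(\zeta)\nu_i$, where $\mu_i(\zeta)=q(\lambda_i(\zeta))$.

Extend $\Psi$ holomorphically to a complex neighborhood on which $\|q(H_\zeta)\|\le0.55$ in the normal coordinates and $|\mu_i(\zeta)|\ge0.45$. Orbits $(\zeta^{(j)},\nu^{(j)})$ that start in a smaller polydisc stay in this neighborhood and satisfy $\|\nu^{(j)}\|\le0.6^j\|\nu^{(0)}\|$. For $i\le k$, define

$$\chi_i=\lim_{j\to\infty}\frac{\nu_i^{(j)}}{\prod_{l<j}\mu_i(\zeta^{(l)})}.$$

Successive terms differ by $O\big((0.36/0.45)^j\|\nu^{(0)}\|^2\big)$. So the convergence is uniform, $\chi_i$ is holomorphic, and $\chi_i=\nu_i+O(\|\nu\|^2)$. In particular $\chi_i\not\equiv0$, and its real zeros form a null set.

Outside these $k$ null sets, $\underline r\ge c\,0.45^j$ along the orbit for large $j$, with $c>0$. Hence $\|r\|^2/\underline r\to0$, and part 1 eventually applies. Almost every real point of the polydisc is therefore anchored within $C\|r\|$.

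Cover the regular points by countably many such neighborhoods, and let $\mathcal N_0$ be the union of their exceptional sets. Let $g_h$ denote one GD step of size $h$. Define $\mathcal N$ to be the set of $w_0$ such that, for some rational $h$ and some integer $N$, the map $g_h^N$ has an invertible Jacobian at $w_0$ and $g_h^N(w_0)\in\mathcal N_0$. This is a null set.

Finally, let $w_0\notin\mathcal N$ have a regular GFS. Fix a large time $T$, and then take $h$ small and rational, with $N=\lceil T/h\rceil$. The iterates follow GF and end arbitrarily close to $S_{\rm GF}(w_0)$. Each factor $I-h\nabla^2\mathcal L$ of the Jacobian is invertible, so the endpoint lies outside $\mathcal N_0$. It is thus anchored as required. ∎

## Appendix B. Proofs of Lemmas 3.11 and 3.12

### B.1 Proof of Lemma 3.11

GF reads $\dot W=-2G(t)W$, where $G=\sum_i(f_W(x_i)-y_i)x_ix_i^\top$. This equation preserves the rank of $W$. The trajectory is bounded and the loss is analytic, so by Łojasiewicz's theorem $W(t)$ converges to some $W_\infty$ with $G_\infty W_\infty=0$.

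Suppose that $G_\infty$ has negative eigenvalues, and let $-\alpha$ be the one closest to zero. Let $Q$ be the projection onto the negative eigenspaces, and put $h(v)=\|Qv\|^2-\|(I-Q)v\|^2$. Along any solution of $\dot v=-2G(t)v$,

$$\tfrac{d}{dt}h(v)\ge4\alpha\|Qv\|^2-o(1)\|v\|^2.$$

When $h(v)>0$ we have $\|v\|^2\le2\|Qv\|^2$. So after some time $t_0$, the right side is at least $2\alpha h(v)$ whenever $h(v)>0$. Since $W(t_0)$ has rank $d$, some solution $v(t)=W(t)u$ has $h(v(t_0))>0$. This solution grows exponentially, which contradicts boundedness. Hence $G_\infty\succeq0$.

For any $P^\star\in\mathcal P$ we now have

$$2\mathcal L(W_\infty)=\langle G_\infty,W_\infty W_\infty^\top-P^\star\rangle=-\langle G_\infty,P^\star\rangle\le0.$$

So $W_\infty\in\mathcal M$. The Jacobian has full rank there, so the residual decays exponentially. Then $\frac d{dt}\log\det(WW^\top)=-4\operatorname{tr}G(t)$ is integrable, and $W_\infty$ has rank $d$. ∎

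### B.2 Proof of Lemma 3.12

All sets below are semialgebraic. We use standard facts about their dimension (Bochnak et al., 1998): null sets have codimension at least one, the frontier of a set has smaller dimension than the set, and the dimensions of base and fiber add. Let $X$ range over the input tuples allowed in Section 3.7, and let $P\succ0$.

It suffices to show that the pairs $(X,P)$ that are not good have codimension at least two. Indeed, the same bound then holds in almost every fiber of the map $(X,P)\mapsto(X,(x_i^\top Px_i)_i)$.

**Auxiliary weights.** Replace $x_i$ by $\omega_i^{1/4}x_i$, where $\omega\in(0,\infty)^n$. Put $\Omega=\operatorname{diag}(\omega)$ and $\Gamma=D(\Lambda)K^{-1}$, with $K$ and $D$ computed from the unscaled inputs. The rescaling replaces $K$ and $D$ by $\Omega^{1/2}K\Omega^{1/2}$ and $\Omega^{1/2}D\Omega^{1/2}$. So the rescaled pair fails to be good exactly when $\Omega K$ has a repeated eigenvalue, or some $\Lambda\ne0$ satisfies

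$$\omega_i\Gamma_{ij}+\omega_j\Gamma_{ji}=0\qquad\text{for all }i\le j. \tag{7}$$

Let $\mathcal B$ be the set of such triples $(X,P,\omega)$. The rescaling map is a surjective submersion, so it suffices to show that $\mathcal B$ has codimension at least two.

**A family of quadratic forms.** Put $\kappa_l(x)=(x_l^\top x)(x_l^\top Px)$. These forms are linearly independent, since $\kappa_l(x_j)=K_{lj}$. For $i\le d$, let $\mathcal Q_i$ be the space of forms

$$(x_i^\top x)(v^\top Px)-\sum_{l<i}c_l\kappa_l(x),\qquad v\perp x_1,\dots,x_{i-1}.$$

Such a form vanishes identically only if $(v,c)=0$. To see this, restrict it to the orthogonal complement of $x_1,\dots,x_{i-1}$. The sum vanishes there, while $x_i^\top x$ does not vanish identically. So $v^\top Px=0$ on that subspace. Taking $x=v$ gives $v=0$, and then $c=0$. Thus $\dim\mathcal Q_i=d$, and $\mathcal Q_i$ depends only on $P$ and $x_1,\dots,x_i$.

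**Claim 1.** *For $(X,P)$ outside a set of codimension at least two, the set of $\omega$ with $(X,P,\omega)\in\mathcal B$ is null.*

Exclude the pairs for which, for some $i\le d$, a nonzero member of $\mathcal Q_i$ vanishes at all of $x_{d+1},\dots,x_n$. Each form imposes $n-d$ independent conditions on these inputs, and the forms have $d-1$ parameters up to scale. The excluded set therefore has codimension at least $n-2d+1\ge2$.

For any remaining pair, suppose that $\Gamma_{ij}=0$ for all $i\le j$. We show by induction on $i\le d$ that $\Lambda x_i=0$. By the symmetry of $\Lambda$ and the induction hypothesis, $v=\Lambda x_i$ is orthogonal to $x_1,\dots,x_{i-1}$. Row $i$ of the identity $D=\Gamma K$ says that the member of $\mathcal Q_i$ with parameters $v$ and $c_l=\Gamma_{il}$ vanishes at every input. Hence $v=0$. It follows that $\Lambda=0$.

Dividing (7) by $\omega_i$ and using continuity, we see that (7) has only the zero solution when $\omega_1\gg\omega_2\gg\dots\gg\omega_n$. For such $\omega$, the spectrum of $\Omega K$ is also simple, because its $i$-th eigenvalue lies between $\omega_i\lambda_{\min}(K)$ and $\omega_i\lambda_{\max}(K)$. Both failure conditions are algebraic in $\omega$, so they hold only on a null set.

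**Claim 2.** *For each $j$, the set $\mathcal B$ lies in a semialgebraic null set $\mathcal B_j$ whose definition does not involve $\omega_j$.*

By symmetry, take $j=n$. First keep only the equations in (7) with both indices below $n$. They do not involve $\omega_n$.

As $x_n$ varies, the forms $\kappa_n$ span all quadratic forms, because $Y\mapsto YP+PY$ is invertible on symmetric matrices. So for almost every $(X,P)$, we have $\kappa_n\notin\mathcal Q_i$ for all $i\le d$. The space $\mathcal Q_i\oplus\mathbb R\kappa_n$ has dimension $d+1\le n-1-d$. Hence, almost everywhere, none of its nonzero members vanishes at all of $x_{d+1},\dots,x_{n-1}$.

The induction of Claim 1 now applies with the additional term $\Gamma_{in}\kappa_n$. It shows that the retained equations force $\Lambda=0$ for almost every $(X,P,\omega)$.

Next, suppose that the diagonalizable matrix $\Omega K$ has a repeated eigenvalue. Then it has an eigenvector $t$ with $t_n=0$. The vector $(t_1,\dots,t_{n-1})$ is an eigenvector of the leading $(n-1)\times(n-1)$ block of $\Omega K$, and

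$$\sum_{l<n}t_l\kappa_l(x_n)=0.$$

These two conditions do not involve $\omega_n$. The leading block does not depend on $x_n$, and as in Claim 1 it has simple spectrum almost everywhere. It then has finitely many eigenvectors up to scale. Each gives a nonzero quadratic form, and almost every $x_n$ avoids the zeros of all of them. The union of the two exceptional sets is the required $\mathcal B_n$.

**Conclusion.** By Claim 2, $\mathcal B$ is null. If it had codimension one, it would contain a smooth semialgebraic hypersurface $\mathcal S$. The closure of $\mathcal B_j\setminus\mathcal S$ meets $\mathcal S$ only within its frontier, which has codimension at least two. So some point of $\mathcal S$ has a box neighborhood in which every $\mathcal B_j$ coincides with $\mathcal S$.

In this box, membership in $\mathcal S$ does not depend on any $\omega_j$. Thus $\mathcal S$ is locally the product of a codimension-one set of pairs $(X,P)$ with an open set of weights. This contradicts Claim 1. ∎
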